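# The Number of Observations Needed for Model Recovery by Clustering Penalties under the Best Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far below the number $p$ of coefficients the number of observations can be if penalized least squares is to recover clusters of equal coefficients with a unique minimizer. The design may be chosen freely, and the noise has a density. For the supremum norm and a uniformly random sign vector, the best design saves $(1+o(1))\,p/\log_2p$ observations. Thresholded estimators are known to save about $p/2$ for strong signals. For independent coefficients drawn from a fixed finite distribution with at least two values, no design and no permutation-invariant convex penalty can save more than order $p/\ln p$. This holds even if the penalty is chosen with knowledge of the signal and the data, and the order is attained.

## 1 Introduction

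We observe
$$Y=X\beta+\varepsilon,$$
where $X\in\mathbb R^{n\times p}$ is known, $\beta\in\mathbb R^p$ is unknown, and the noise $\varepsilon$ has a density on $\mathbb R^n$. For a convex penalty $\mathrm{pen}$ and $\lambda>0$, put
$$S_{X,\lambda\mathrm{pen}}(y):=\underset{b\in\mathbb R^p}{\arg\min}\ \frac12\|y-Xb\|_2^2+\lambda\,\mathrm{pen}(b).$$

Many penalties are polyhedral gauges, that is, non-negative maxima of finitely many linear forms. Following Tardivel, Skalski, Graczyk and Schneider (2021), two vectors have the same *model pattern* when the subdifferential $\partial_{\mathrm{pen}}$ is the same at both. For the supremum norm, the pattern lists the components of maximal absolute value, with their signs. For SLOPE with strictly decreasing positive weights, OSCAR and the clustered LASSO, it determines the clusters of equal components and their order.

**Definition 1 (Recovery).** *A gauge* pen *recovers the model pattern of $\beta$ from $y$ if, for some $\lambda>0$, the set $S_{X,\lambda\mathrm{pen}}(y)$ is a singleton $\{\hat\beta\}$ and $\partial_{\mathrm{pen}}(\hat\beta)=\partial_{\mathrm{pen}}(\beta)$.*

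Uniqueness cannot be left out. For the supremum norm and $X=(1,0,\dots,0)$, the last $p-1$ signs of a non-zero minimizer can be chosen at will.

### 1.1 Model pattern recovery with and without thresholding

We use the following results of Tardivel et al. (2021).

**(F1)** *Uniform uniqueness*, meaning uniqueness for all $y$, holds exactly when $\mathrm{row}(X)$ meets no face of $\partial_{\mathrm{pen}}(0)$ of dimension less than $\dim\ker(X)$. For a symmetric gauge with $\dim\ker(\mathrm{pen})\le n$, it holds for almost every $X$ (their Theorem 1 and Proposition 1).

**(F2)** The pattern of $\beta$ is *accessible*, meaning that a minimizer has this pattern for some $y$, exactly when $\mathrm{row}(X)$ meets $\partial_{\mathrm{pen}}(\beta)$. Equivalently, $\beta$ minimizes pen on $\{b:Xb=X\beta\}$ (their Proposition 2).

**(F3)** Under uniform uniqueness, accessibility is equivalent to the existence of a thresholded estimator that finds the pattern from $X(t\beta)+\varepsilon$ for large $t$ (their Theorem 3).

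Without thresholding, their Theorem 2 bounds the probability of recovery under symmetric noise by $1/2$, unless the pattern appears on the noiseless solution path. This *path condition* depends on $X'X$, whereas accessibility depends only on $\ker(X)$. One could therefore hope to improve (F3) by choosing the design so well that thresholding becomes unnecessary.

### 1.2 Model pattern recovery under the best design

We determine how much such a choice can achieve. The natural measure is
$$m:=\dim\ker(X)=p-\mathrm{rk}(X),$$
the number of observations saved relative to ordinary least squares. We impose no normalization, conditioning or randomness on $X$.

Consider the supremum norm and a pattern with $q$ maximal components, at fixed positions and with uniformly random signs. For strong signals, thresholded estimators succeed up to $m\sim q/2$. Theorem 3 shows that without thresholding, the limit over all designs is
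$$m\sim q/\log_2q .$$
Beyond this limit, the probability of recovery, averaged over the signs, decays like a power of $q$ at every signal strength.

Theorem 1 gives a bound of order $p/\ln p$ for all permutation-invariant convex penalties at once, when the coefficients are independent draws from a fixed finite distribution. Proposition 1 attains this order. For such signals, clustering penalties need $(1-o(1))p$ observations unless they are thresholded. We obtain the optimal constant only for two equally likely values.

### 1.3 Other results towards model pattern recovery

The threshold $q/2$ is classical. It comes from the counting formula of Cover (1965); see Donoho and Tanner (2010) and Mangasarian and Recht (2011).

For a given design and pattern, recovery without thresholding is governed by irrepresentability conditions (Vaiter et al., 2015; Bogdan et al., 2022; Hejný et al., 2024). The closest work is Graczyk et al. (2023), a later version of Tardivel et al. (2021). It makes the condition explicit for the supremum norm and discusses its gap to accessibility. These criteria treat one pattern at a time, whereas we bound how many patterns one design can serve.

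Sample size barriers are known for Gaussian designs, both for sign recovery by LASSO (Wainwright, 2009) and for the estimation error of convex penalties (Celentano and Montanari, 2022). Stallrich et al. (2023) optimize designs for sign recovery by LASSO.

For arbitrary matrices, trace arguments in the style of Welch (1974) bound the mean squared error of linear decoding. Borobia et al. (2026) also use leverages to obtain worst-case limits on affine decoding. We use a trace argument in Lemma 2, but bounds of these kinds do not control the probability that all signs are correct. We know of no earlier bound for all designs that separates typical recovery by the supremum norm from the threshold $q/2$.

### 1.4 Notations

- We write $[p]=\{1,\dots,p\}$. The vector of ones is $\mathbf 1$, and $x_T$ is the restriction of $x$ to $T$.
- The Euclidean norm is $\|\cdot\|$, the orthogonal projection on $E$ is $P_E$, and ri denotes the relative interior.
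- We fix a distribution $\rho$ on $[k]$, with $k\ge2$ and $\rho_*:=\min_a\rho_a>0$. We set $\mu:=\rho^{\otimes p}$ and
$$C_\rho:=\frac{\ln(1/\rho_*)}{4\rho_*^2}.$$
For two equally likely labels, $C_\rho=\ln2$.
- For $\omega\in[k]^p$ and $\varphi\in\mathbb R^k$, we put $\varphi(\omega):=(\varphi_{\omega_1},\dots,\varphi_{\omega_p})'$ and $\bar\varphi:=\sum_a\rho_a\varphi_a$.
- Vectors $x$ and $z$ have the *same ordering* if $\mathrm{sign}(x_i-x_j)=\mathrm{sign}(z_i-z_j)$ for all $i,j$.

## 2 Necessary condition for model recovery by permutation-invariant penalties

**Theorem 1.** *Fix $\rho$ and $\delta\in(0,1)$. There are $c>0$ and $p_0$ such that the following holds for $p\ge p_0$. Let $X\in\mathbb R^{n\times p}$ satisfy*
$$\dim\ker(X)\ge(1+\delta)\,C_\rho\,\frac p{\ln p}.$$
*Let $\gamma_1<\dots<\gamma_k$ and $\beta=\gamma(\omega)$, where $\omega\sim\mu$. Let $\varepsilon$ have a density and be independent of $\omega$. Then, with probability at least $1-p^{-c}$, there is no permutation-invariant convex function $\mathrm{pen}:\mathbb R^p\to\mathbb R$ for which $S_{X,\mathrm{pen}}(Y)$ consists of a single vector with the same ordering as $\beta$.*

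The constants do not depend on $\gamma$ or on the noise. The quantifier over penalties is inside the event, so the tuning parameter and the SLOPE weights may depend on both $\beta$ and $Y$.

Theorem 1 follows from a statement about arbitrary square matrices. Fix two distinct labels $a_+,a_-\in[k]$, and let
$$\Phi:=\{\varphi\in[-1,1]^k:\varphi_{a_+}=1,\ \varphi_{a_-}=-1\}.$$

**Theorem 2.** *Fix $\rho$ and $\delta\in(0,1)$. There are $c>0$ and $p_0$ such that the following holds for $p\ge p_0$. Let $G\in\mathbb R^{p\times p}$ satisfy $\dim\ker(G)\ge(1+\delta)C_\rho\,p/\ln p$, and let $\Psi\in\mathbb R^{p\times3}$. Let $A$ be the set of $\omega\in[k]^p$ for which some $\varphi\in\Phi$ and $u\in\mathbb R^3$ satisfy*
$$\sigma\,[G\varphi(\omega)+\Psi u]_i>0\quad\text{whenever }\sigma=\pm1\text{ and }\omega_i=a_\sigma.\tag{1}$$
*Then $\mu(A)\le p^{-c}$.*

The case of two equally likely labels limits every linear threshold decoder.

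**Corollary 1.** *Fix $\delta\in(0,1)$. There is $c>0$ such that, for large $p$, every $G\in\mathbb R^{p\times p}$ with $\mathrm{rk}(G)\le p-(1+\delta)p/\log_2p$ and every $w\in\mathbb R^p$ satisfy*
$$\big|\{s\in\{-1,1\}^p:\mathrm{sign}(Gs+w)=s\}\big|\le p^{-c}\,2^p .$$

Here is the idea in the binary case. A kernel of dimension $m$ contains almost $p$ orthogonal vectors, on a logarithmic scale, with $\|h\|_\infty=1$ and $\|h\|^2$ at most about $p/m$. Biasing the signs to have mean $h$ or $-h$ fixes one sign and leaves the mean of $Gs$ unchanged. The bias costs at most $\|h\|^2$ bits. When this is less than $\log_2p$, a uniform sign vector already looks biased along some of these vectors.

The main difficulty is that the rows of $G$ may be almost dependent, and the margins in (1) may be arbitrarily small. Lemma 1 deals with this.

## 3 Sharp condition for model recovery by the supremum norm

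Let $\mathcal M_\beta$ be the model subspace of $\beta$, the orthogonal complement of the direction of the affine hull of $\partial_{\mathrm{pen}}(\beta)$. We use the strict form of the path condition,
$$\ker(X)\cap\mathcal M_\beta=\{0\}\quad\text{and}\quad X'X\mathcal M_\beta\cap\mathrm{ri}\,\partial_{\mathrm{pen}}(\beta)\neq\varnothing.\tag{2}$$
This is the irrepresentability condition of Vaiter et al. (2015). Under uniform uniqueness it gives recovery of strong signals, as recalled in Lemma 6.

**Example 1.** *Let $X\in\mathbb R^{2\times3}$ satisfy $X'X=I_3-\mathbf 1\mathbf 1'/3$. For $s=(1,1,-1)'$, the vector $X'Xs=(2/3,2/3,-4/3)'$ has the signs of $s$, so (2) holds for the supremum norm. The same is true of all six non-constant sign vectors. The two constant ones lie in $\ker(X)$ and are not accessible.*

Repeating this example on blocks of length $\lfloor\log_2q\rfloor$ is asymptotically optimal.

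**Theorem 3.** *Let $J\subset[p]$ have $q\ge4$ elements. Let $\beta_J=as$, where $a>0$ and $s\in\{-1,1\}^J$, and let the other components of $\beta$ be fixed in $(-a,a)$.*

**Necessary condition for model recovery:** *For $\delta\in(0,1)$ there are $c>0$ and $q_0$, depending only on $\delta$, with the following property. Let $s$ be uniform and independent of $\varepsilon$, which has a density. If $q\ge q_0$ and $\dim\ker(X)\ge(1+\delta)q/\log_2q$, then*
$$\mathbb P\big(\|\cdot\|_\infty\text{ recovers the model pattern of }\beta\text{ from }Y\big)\le q^{-c}.$$

**Sufficient condition for model recovery:** *For every integer $0\le m\le q/\log_2q$, there is $X\in\mathbb R^{(p-m)\times p}$ satisfying uniform uniqueness for which (2) holds for a fraction at least $1-4/\log_2q$ of the vectors $s$. For each such $s$, the probability of recovery from $X(t\beta)+\varepsilon$ tends to $1$ as $t\to\infty$.*

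For general $\rho$, the order in Theorem 1 is attained by the pairwise term of the clustered LASSO,
$$\mathrm{pen}_{\rm cl}(b):=\sum_{i<j}|b_i-b_j| .$$

**Proposition 1.** *Fix $\rho$, let $\beta=\gamma(\omega)$ be as in Theorem 1, and let $m\le\rho_*^2\,p/(201\ln p)$. There is $X\in\mathbb R^{(p-m)\times p}$ satisfying uniform uniqueness for $\mathrm{pen}_{\rm cl}$ such that (2) holds with $\mu$-probability tending to $1$ as $p\to\infty$. Whenever (2) holds, the probability of recovery from $X(t\beta)+\varepsilon$ tends to $1$ as $t\to\infty$.*

## 4 Comparison with thresholded estimators

By (F3), the corresponding question for thresholded estimators is one of accessibility. The following statements come from known tools and are given for comparison. The first is the formula of Cover (1965) and Donoho and Tanner (2010).

**Proposition 2.**

*i) In the setting of Theorem 3, let $X$ satisfy uniform uniqueness and let $m=\dim\ker(X)$. The fraction of vectors $s$ with an accessible pattern is $\mathbb P(\mathrm{Bin}(q-1,1/2)\ge m)$.*

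*ii) Fix $k$, and let $\beta$ take between $2$ and $k$ distinct values. Let $X$ have $p-\lfloor p/(2k^2)\rfloor$ rows and independent standard normal entries. With probability tending to $1$ as $p\to\infty$, uniform uniqueness holds and the pattern of $\beta$ is accessible for $\mathrm{pen}_{\rm cl}$.*

For the supremum norm with random signs and strong signals, thresholding therefore multiplies the largest possible saving by $(\tfrac12+o(1))\log_2q$. For $\mathrm{pen}_{\rm cl}$ and fixed $\rho$, it multiplies the saving by a factor of order $\ln p$.

## 5 Appendix

### 5.1 Proof of Theorem 2

Throughout, $p$ is large, and constants in $O(\cdot)$ depend only on $\rho$ and $\delta$. Set
$$\kappa=\frac\delta{12},\quad\eta=\frac\delta{48},\quad\theta=p^{-\eta},\quad M=\lceil p^{1-3\eta}\rceil,\quad B=\frac{\ln p}{(1+\delta/2)C_\rho}.$$
Since $(1+\delta/2)(1-\kappa)^2\ge1+\delta/4$, we have
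$$C_\rho B/(1-\kappa)^2\le(1-\delta/5)\ln p.\tag{3}$$

The exponent $c\in(0,\eta/30]$ is fixed at the end. Suppose, for a contradiction, that $\mu(A)>p^{-c}$. Put
$$\nu:=\mu(\cdot\mid A),\qquad d:=\lceil4k^6p^c/\rho_*^2\rceil+6 .$$
For each $\omega\in A$, choose $(\varphi,u)$ satisfying (1). Write $\zeta:=\varphi(\omega)\in[-1,1]^p$ and $\bar u:=(u,\bar\varphi)\in\mathbb R^4$. Both are functions on $A$.

#### 5.1.1 Removing degenerate directions

**Lemma 1.** *There is a subspace $W\subset\mathbb R^p$ of dimension $d$ such that, for all $f\in\mathbb R^p$ and $\psi\in\mathbb R^4$,*
$$\nu\Big(|f'\zeta+\psi'\bar u|\ge\frac{\mathrm{dist}(f,W)}d\Big)\ge\frac1{2d}.$$

*Proof.* We first show that every subspace $E\perp\mathbf 1$ of dimension $e\ge1$ satisfies
$$\mu\big(\exists\varphi\in\Phi:\|P_E\varphi(\omega)\|^2<\rho_*e\big)\le\frac{2k^6}{\rho_*^2e}.\tag{4}$$
Let $\xi_a=(1\{\omega_j=a\}-\rho_a)_{j\le p}$, so that $P_E\varphi(\omega)=\sum_a\varphi_aP_E\xi_a$. Group the terms of $\xi_a'P_E\xi_b$ by unordered pairs of coordinates. The groups are uncorrelated, so the variance is at most $2\sum_{i,j}[P_E]_{ij}^2=2e$.

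By Chebyshev's inequality, outside an event of the probability stated in (4), all $k^2$ of these variables are within $\rho_*e/k^2$ of their means. For every $\varphi\in\Phi$ we then have
$$\|P_E\varphi(\omega)\|^2\ge e\,\mathrm{Var}(\varphi_{\omega_1})-\rho_*e\ge\rho_*e .$$
The last step holds because $\varphi_{\omega_1}$ takes each of the values $\pm1$ with probability at least $\rho_*$. This proves (4).

Let $\mathcal F$ be the set of $f$ for which $\nu(|f'\zeta+\psi'\bar u|\ge1)<1/(2d)$ for some $\psi$. It contains a neighborhood of $0$. We use the maximal volume argument behind Auerbach bases. For $R\ge1$, choose $f_1,\dots,f_d\in\mathcal F$ of norm at most $R$ whose parallelepiped has at least half the supremal $d$-dimensional volume. Let $\psi_1,\dots,\psi_d$ be the associated vectors. Let $W_R$ be the span of the $f_j$, with dual basis $f_1^*,\dots,f_d^*$.

Take $f\in\mathcal F$ with $\|f\|\le R$ and $\Delta:=\mathrm{dist}(f,W_R)>0$. Exchanging $f_j$ for $f$ shows that $f_j$ is at distance at least $\Delta/2$ from the span of the other $f_i$. Hence $\|f_j^*\|\le2/\Delta$.

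Let $E$ consist of the vectors of $W_R$ orthogonal to $\mathbf 1$ and to $\{\sum_j(\psi_j'v)f_j^*:v\in\mathbb R^4\}$. Its dimension $e$ is at least $d-5$. On a set of $\nu$-measure more than $1/2$, we have $|f_j'\zeta+\psi_j'\bar u|<1$ for all $j$, and so
$$\|P_E\zeta\|=\Big\|P_E\sum_j(f_j'\zeta+\psi_j'\bar u)f_j^*\Big\|\le\frac{2d}\Delta .$$
This set has $\mu$-measure more than $p^{-c}/2$, which exceeds the bound in (4). It therefore contains a point where $\|P_E\zeta\|^2\ge\rho_*e\ge16$. Thus $\Delta\le d/2$.

Let $W$ be a limit point of $W_R$ in the Grassmannian as $R\to\infty$. Then $\mathrm{dist}(f,W)\le d/2$ for all $f\in\mathcal F$. For $f\notin W$, the vector $d f/\mathrm{dist}(f,W)$ is consequently not in $\mathcal F$, which is the claim. For $f\in W$ the claim is trivial. □

#### 5.1.2 Short vectors of the kernel

**Lemma 2.** *There are pairwise orthogonal $h_1,\dots,h_M\in\ker(G)\cap W^\perp$ and indices $i_l$ such that*
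$$h_{l,i_l}=\|h_l\|_\infty=1,\qquad\|h_l\|^2\le B .$$
*Moreover, with $T_l:=\{j:|h_{lj}|>\theta\}$, each $h_l$ vanishes on $T_1\cup\dots\cup T_{l-1}$. In particular, the sets $T_l$ are disjoint.*

*Proof.* Choose the vectors successively. Since $|T_l|\le B/\theta^2$, each step imposes at most $d+M(1+B/\theta^2)=o(p/\ln p)$ linear constraints on $\ker(G)$. The admissible subspace thus has dimension at least $p/B$, and its projection $P$ has a diagonal entry $P_{ii}\ge1/B$.

We have $\|Pe_i\|^2=P_{ii}$ and $\|Pe_i\|_\infty\ge P_{ii}$. A suitable multiple of $Pe_i$ therefore has the required properties. □

Write row $i_l$ of $G$ as $w_l+g_l$, where $w_l\in W$ is chosen to minimize the norm of $g_l$ outside $T_l$. Let $f_l$ equal $g_l$ outside $T_l$ and $0$ on $T_l$. Then
$$g_l'h_l=0,\qquad\mathrm{dist}(w_l+f_l,W)\ge\|f_l\|.\tag{5}$$

Let $S_l:=\{j:|h_{lj}|>1-\kappa\}\subset T_l$, so that $|S_l|\le2B$. Define $x_l$ by changing $h_l$ only on $S_l\setminus\{i_l\}$. There, put $x_{lj}=-1$ if $g_{lj}\ge0$, and $x_{lj}=1$ otherwise. We have
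$$g_l'(x_l-h_l)\le0,\qquad\|x_l\|^2\le2B,\qquad|x_l'x_{\tilde l}|\le4B\theta\quad(l<\tilde l).\tag{6}$$
For the last bound, note that $h_{\tilde l}\perp x_l$. The difference $x_{\tilde l}-h_{\tilde l}$ is supported on $S_{\tilde l}$, where $|x_{lj}|\le\theta$.

#### 5.1.3 Biasing the labels

Let $t_0=2\rho_*(1-\kappa)$. For $t\in[-1,1]$, define a distribution $Q_t$ on $[k]$ as follows.

- If $|t|\le t_0$, start from $\rho$, add $t/2$ to the mass of $a_+$, and subtract $t/2$ from that of $a_-$.
- If $|t|>t_0$, give mass $(1\pm t)/2$ to $a_\pm$.

In both cases $\|Q_t-\rho\|_1=O(|t|)$, and
$$\sum_aQ_t(a)\varphi_a=t+\bar\varphi\,1\{|t|\le t_0\}\qquad(\varphi\in\Phi).\tag{7}$$

For $\sigma=\pm1$, let $\mu_{l,\sigma}:=\bigotimes_jQ_{\sigma x_{lj}}$. The next proof is a truncated second moment argument of the kind used for soft covering (Han and Verdú, 1993).

**Lemma 3.** *There is $c_1=c_1(\delta)>0$ such that the total variation distance between $\mu$ and $\frac1{2M}\sum_{l,\sigma}\mu_{l,\sigma}$ is at most $p^{-c_1}$.*

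*Proof.* It suffices to treat a fixed $\sigma$. Let $F_l=d\mu_{l,\sigma}/d\mu$. All expectations are under $\mu$.

Choose $\alpha\in(0,1)$ so small that $\tilde\alpha:=(2^\alpha-1)/\ln2$ satisfies $\tilde\alpha(1-\delta/5)\le\alpha(1-\delta/6)$. Note that $\tilde\alpha\ge\alpha$. The even coefficients of the binomial series of $(1+y)^{1+\alpha}$ are non-negative, so
$$\tfrac12\big[(1+y)^{1+\alpha}+(1-y)^{1+\alpha}\big]\le1+(2^\alpha-1)y^2\qquad(|y|\le1).$$

The function $(v,w)\mapsto v^{1+\alpha}w^{-\alpha}$ is convex and homogeneous of degree one, hence subadditive. For $|t|\le t_0$, split off mass $\rho_*$ at each of $a_\pm$ and take $y=t/(2\rho_*)$. This gives
$$\sum_aQ_t(a)^{1+\alpha}\rho_a^{-\alpha}\le1+\frac{(2^\alpha-1)t^2}{2\rho_*}\le\exp(\tilde\alpha C_\rho t^2).$$
At a coordinate with $|h_{lj}|>t_0$, the corresponding sum is at most $\rho_*^{-\alpha}\le\exp\big(\alpha C_\rho h_{lj}^2/(1-\kappa)^2\big)$. By (3), it follows that $\mathbb EF_l^{1+\alpha}\le p^{\alpha(1-\delta/6)}$. With $\Lambda=p^{1-\delta/12}$, we obtain
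$$\mathbb E\,F_l1\{F_l>\Lambda\}\le p^{-\alpha\delta/12}.$$

For $l<\tilde l$, the expectation $\mathbb EF_lF_{\tilde l}$ is a product over coordinates. If $|x_{\tilde lj}|\le t_0$, the factor is
$$1+\tfrac14\big(\rho_{a_+}^{-1}+\rho_{a_-}^{-1}\big)x_{lj}x_{\tilde lj}.$$
This includes $j\in T_l$, where $x_{\tilde lj}=0$. At each of the other $O(B)$ coordinates, $|x_{lj}|\le\theta$ and the factor is $1+O(\theta)$. Hence (6) gives $\mathbb EF_lF_{\tilde l}\le1+O(B\theta)$.

Let $\bar F=M^{-1}\sum_lF_l1\{F_l\le\Lambda\}$. The preceding bounds yield
$$\mathbb E(1-\bar F)^2\le2p^{-\alpha\delta/12}+\Lambda/M+O(B\theta),\qquad\Lambda/M\le\theta .$$
The total variation distance is $\mathbb E(1-M^{-1}\sum_lF_l)_+\le\mathbb E|1-\bar F|$, which proves the lemma. □

A *move* is a triple $(l,\sigma,\tau)$ with $\tau\in[k]^{T_l}$. In a random move, $(l,\sigma)$ is uniform and $\tau$ has conditional law $\bigotimes_{j\in T_l}Q_{\sigma x_{lj}}$. To each move we attach the linear form
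$$N_{l,\sigma,\tau}(\varphi):=\sum_{j\in T_l}g_{lj}\Big(\varphi_{\tau_j}-\sum_aQ_{\sigma x_{lj}}(a)\varphi_a\Big).$$

**Lemma 4.** *For all $l$, $\sigma$ and $\varphi\in\Phi$, we have $\mathbb P_\tau(\sigma N_{l,\sigma,\tau}(\varphi)\le0)\ge\kappa\rho_*/8$.*

*Proof.* The terms with $j\in S_l$ vanish. For the other $j$, both $a_+$ and $a_-$ have probability at least $\kappa\rho_*$. The corresponding brackets are independent, centered and bounded by $2$, and each has variance at least $2\kappa\rho_*$. Therefore $\mathbb EN^4\le\frac2{\kappa\rho_*}(\mathbb EN^2)^2$.

If $N=0$ almost surely, the claim is clear. Otherwise, the Cauchy–Schwarz and Hölder inequalities give
$$\mathbb P(\sigma N\le0)\ge\frac{(\mathbb E|N|)^2}{4\,\mathbb EN^2}\ge\frac{(\mathbb EN^2)^2}{4\,\mathbb EN^4}\ge\frac{\kappa\rho_*}8.\qquad\square$$

To *apply* a move to $\omega$, first replace $\omega_{T_l}$ by $\tau$. Then treat each $j\notin T_l$ independently, with $y=\sigma x_{lj}$.

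- If $y>0$, turn a label $a_-$ into $a_+$ with probability $y/(2\rho_{a_-})$.
- If $y<0$, turn a label $a_+$ into $a_-$ with probability $|y|/(2\rho_{a_+})$.

Given $(l,\sigma)$, this transition sends $\mu$ to $\mu_{l,\sigma}$.

Let $r=d^3$. Draw $\omega^0\sim\mu$, and independently draw i.i.d. moves $(l_t,\sigma_t,\tau_t)_{t\le r}$. Apply them in turn to obtain $\omega^1,\dots,\omega^r$. Markov kernels contract total variation, so by Lemma 3 the law of $\omega^r$ is within $rp^{-c_1}$ of $\mu$.

Define $D_l=0$ if $f_l=0$, and otherwise
$$D_l:=\frac1{\|f_l\|}\sup_{\varphi\in\Phi}\Big|f_l'\Big(\varphi(\omega^r)-\varphi(\omega^0)-\sum_{t:\,l_t=l}\sigma_tx_l\Big)\Big|.$$

**Lemma 5.** *For all $l\in[M]$ and $t\in[r]$, both $\mathbb ED_l^2$ and $\mathbb ED_{l_t}^2$ are $O(r^5B^2\theta)$.*

*Proof.* Condition on all the pairs $(l_t,\sigma_t)$. The trajectories of the $p$ coordinates are then independent. Put
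$$T=\bigcup_tT_{l_t},\qquad\bar x=\sum_t\sigma_tx_{l_t},\qquad v_j=\sum_t|x_{l_tj}|.$$
We have $\|v\|\le r\sqrt{2B}$, and $v_j\le r\theta$ for $j\notin T$.

By induction on $t$, the law of $\omega_j^t$ is within $O(v_j)$ of $\rho$. For $j\notin T$, step $t$ therefore changes the mean of $\varphi_{\omega_j}$ by $\sigma_tx_{l_tj}(1+O(v_j))$. Uniformly in $\varphi\in\Phi$, the mean of $\varphi_{\omega^r_j}-\varphi_{\omega^0_j}-\bar x_j$ is thus $O(v_j^2)$ outside $T$ and $O(v_j)$ on $T$. For a unit vector $f$, the mean of $f'(\varphi(\omega^r)-\varphi(\omega^0)-\bar x)$ is consequently
$$O\big(r^2\theta\sqrt B+r\sqrt B\,\|f_T\|\big).$$

The fluctuation about this mean is a combination, with coefficients $\varphi_a\in[-1,1]$, of the centered versions of the $k$ variables $\sum_jf_j(1\{\omega^r_j=a\}-1\{\omega^0_j=a\})$. A coordinate outside $T$ changes with probability $O(r\theta)$. Each of these variables therefore has variance $O(r\theta+\|f_T\|^2)$.

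Take $f=f_l/\|f_l\|$, which vanishes on $T_l$. The conditional mean of $D_l^2$ is then
$$O\Big(r^4B\Big[\theta+\sum_{t:\,l_t\ne l}\chi(l_t)\Big]\Big),\qquad\chi(i):=\|f_{T_i}\|^2+(f'x_i)^2.$$
We have $(f'x_i)^2\le2(f'h_i)^2+16B\|f_{T_i}\|^2$. The $h_i$ are orthogonal and the $T_i$ are disjoint, so $\sum_{i\le M}\chi(i)=O(B)$.

Averaging over the indices and using $1/M\le\theta$ gives the first bound. Conditionally on $l_t=l$, the other indices remain uniform, so the same computation gives the second. □

#### 5.1.4 Conclusion of the proof

We use the $\epsilon$-net theorem of Haussler and Welzl (1987), in the form given by Blumer et al. (1989). Suppose that a family of subsets of a finite probability space has at most $\Pi$ traces on any $2r$ points, and that $r\ge8/\epsilon$. Then $r$ independent points meet every member of measure greater than $\epsilon$, except with probability at most $2\Pi\,2^{-\epsilon r/2}$.

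Let $\psi_l\in\mathbb R^4$ consist of row $i_l$ of $\Psi$, followed by $\sum_{j\in T_l,\,|x_{lj}|\le t_0}g_{lj}$. Call $l$ *regular* at $\omega\in A$ if
$$|(w_l+f_l)'\zeta+\psi_l'\bar u|\ge\|f_l\|/d .$$
By Lemma 1 and (5), each $l$ is regular with $\nu$-probability at least $1/(2d)$. Let $A^*\subset A$ be the set where at least $M/(4d)$ indices are regular. Then $\nu(A^*)\ge1/(4d)$, and hence $\mu(A^*)\ge1/(4d^2)$.

Given $\omega^0$, define for $z=(y,v,\varphi)\in W\times\mathbb R^4\times\mathbb R^k$
$$L_l(z):=w_l'y+\psi_l'v+f_l'\varphi(\omega^0),$$
$$\mathcal R_z:=\Big\{(l,\sigma,\tau):\ \sigma L_l(z)\le-\frac{\|f_l\|}{2d}\ \text{ and }\ \sigma N_{l,\sigma,\tau}(\varphi)\le0\Big\}.$$
On any $2r$ moves, membership is decided by $4r$ affine inequalities in $z$. The family $(\mathcal R_z)$ thus has at most $(4r+1)^{d+4+k}$ traces on them.

Consider the following four events.

**(a)** We have $\omega^r\in A^*$. This has probability at least $1/(4d^2)-rp^{-c_1}$.

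**(b)** We have $D_l\le1/(2d)$ for $l=l_1,\dots,l_r$, and also for all but $M/(16d)$ indices $l\in[M]$. By Lemma 5 and Markov's inequality, this fails with probability $O(d^{20}B^2\theta)$.

**(c)** The $l_t$ are distinct, and $\omega^r$ equals $\tau_t$ on $T_{l_t}$ for every $t$. A repeated index has probability at most $r^2/M$. The $T_l$ are disjoint and $l_t$ is uniform, so a given later move with another index alters $T_{l_t}$ with probability $O(\max_l\|x_l\|_1/M)$. Hence (c) fails with probability $O(r^2\sqrt{pB}/M)$.

**(d)** Every $\mathcal R_z$ of measure at least $\kappa\rho_*/(128d)$ contains one of the $r$ moves. The moves are independent of $\omega^0$, so the $\epsilon$-net theorem applies with $\epsilon=\kappa\rho_*/(200d)$. It shows that (d) fails with probability at most $e^{-d}$.

Take $c=\min(\eta,c_1)/30$. Since $d=O(p^c)$, all the error terms above are $o(d^{-2})$, and $r\le M/(16d)$. There is therefore an outcome at which all four events hold. Fix it.

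Let $(\varphi,u)$, $\zeta$ and $\bar u$ be the quantities attached to $\omega^r\in A^*$, and put $z=(P_W\zeta,\bar u,\varphi)$. At least $M/(8d)$ indices are regular, differ from every $l_t$, and satisfy $D_l\le1/(2d)$. For each of them, $|L_l(z)|\ge\|f_l\|/(2d)$. By Lemma 4, the measure of $\mathcal R_z$ is at least
$$\frac1{8d}\cdot\frac12\cdot\frac{\kappa\rho_*}8=\frac{\kappa\rho_*}{128d}.$$

By (d), one of the applied moves $(l,\sigma,\tau)$ lies in $\mathcal R_z$. Since $x_{l,i_l}=1$, event (c) gives $\omega^r_{i_l}=a_\sigma$. On the other hand, (c), (7) and $g_l'h_l=0$ give
$$[G\zeta+\Psi u]_{i_l}=L_l(z)+f_l'\big(\varphi(\omega^r)-\varphi(\omega^0)-\sigma x_l\big)+N_{l,\sigma,\tau}(\varphi)+\sigma g_l'(x_l-h_l).$$
Multiply by $\sigma$. Using (b), (6) and the definition of $\mathcal R_z$, we obtain
$$\sigma[G\zeta+\Psi u]_{i_l}\le-\frac{\|f_l\|}{2d}+\frac{\|f_l\|}{2d}=0 .$$
This contradicts (1) and proves Theorem 2. □

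### 5.2 Proof of Theorem 1

Except with probability $k(1-\rho_*)^p$, every label occurs in $\omega$. Assume this. Define
$$K_\omega:=\{z\in\mathbb R^n:[X'z]_i>[X'z]_j\text{ whenever }\omega_i>\omega_j\},$$
$$O_\omega:=K_\omega+\{X\varphi(\omega):\varphi\in\mathbb R^k\}.$$
Both sets are open and convex.

Suppose that some permutation-invariant convex penalty has a unique minimizer $\hat\beta$ with the ordering of $\beta$. Let $\hat\beta^{ij}$ be $\hat\beta$ with components $i$ and $j$ exchanged. The vector $v=X'(Y-X\hat\beta)$ is a subgradient at $\hat\beta$, so
$$0=\mathrm{pen}(\hat\beta^{ij})-\mathrm{pen}(\hat\beta)\ge-(v_i-v_j)(\hat\beta_i-\hat\beta_j).$$
Hence $v_i\ge v_j$ whenever $\omega_i>\omega_j$.

We claim that $K_\omega\ne\varnothing$. Otherwise, Gordan's alternative gives non-negative numbers $\lambda_{ij}$, not all zero, such that
$$h=\sum_{\omega_i>\omega_j}\lambda_{ij}(e_i-e_j)\in\ker(X).$$
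Since $h'\hat\beta>0$, we have $h\ne0$. For small $t>0$, the vector $\hat\beta-th$ is a convex combination of $\hat\beta$ and the $\hat\beta^{ij}$. It is therefore a second minimizer, which is impossible.

It follows that $Y-X\hat\beta$ lies in the closure of $K_\omega$. Since $\beta-\hat\beta$ has the form $\varphi(\omega)$, the noise $\varepsilon$ lies in the closure of $O_\omega$. The boundary of a convex set is Lebesgue null, so it suffices to bound $\mathbb P(\varepsilon\in O_\omega)$.

Fix $\varepsilon$, and put $G=X'X$ and $\Psi=(G\mathbf 1\mid X'\varepsilon\mid\mathbf 1)$. If $\varepsilon\in O_\omega$, then $X\varphi(\omega)+\varepsilon\in K_\omega$ for some $\varphi$. By openness, $\varphi$ may be taken non-constant. Let $a_+$ and $a_-$ be labels where $\varphi$ is maximal and minimal. Then $\varphi$ is a positive multiple of an element of $\Phi$, plus a constant.

Some real number strictly separates the components of $G\varphi(\omega)+X'\varepsilon$ with label $a_+$ from those with label $a_-$. After rescaling, (1) therefore holds for $(G,\Psi)$ if $a_+>a_-$, and for $(-G,\Psi)$ otherwise.

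Theorem 2 and a union bound over $(a_+,a_-)$ bound the probability over $\omega$ by $k^2p^{-c}$. Integrating over $\varepsilon$ and decreasing $c$ completes the proof. □

### 5.3 Proof of Theorem 3 and Proposition 1

#### 5.3.1 Necessary condition of Theorem 3

Let $I=[p]\setminus J$, and suppose that $\hat\beta$ is the unique minimizer and has the pattern of $\beta$. Near $\hat\beta$, the penalty does not depend on the components in $I$. Uniqueness thus gives $\ker(X_I)=\{0\}$, and $\hat\beta_I=X_I^+(Y-X_J\hat\beta_J)$.

Let the rows of $H$ be an orthonormal basis of $\mathrm{col}(X_I)^\perp$. Then $\dim\ker(HX_J)=\dim\ker(X)$. For $b$ near $\hat\beta_J$, the reduced objective
$$\tfrac12\|HY-HX_Jb\|^2+\lambda\|b\|_\infty$$
equals the original objective at $(b,X_I^+(Y-X_Jb))$. So $\hat\beta_J$ is a strict local minimizer of the reduced objective, and by convexity its unique minimizer. In particular $H$ has at least one row, because $\hat\beta_J\ne0$.

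We have $HY=HX_J\beta_J+H\varepsilon$, where $H\varepsilon$ has a density. The vectors $\hat\beta_J$ and $\beta_J$ have the same ordering. Theorem 1 applies in dimension $q$, with $C_\rho=\ln2$, and gives the bound. □

#### 5.3.2 Sufficient conditions

The next lemma is a standard certificate argument (see Vaiter et al., 2015).

**Lemma 6.** *For a polyhedral gauge, condition (2) is open in $X$. If it holds together with uniform uniqueness, then for every $\varepsilon\in\mathbb R^n$ the pattern of $\beta$ is recovered from $X(t\beta)+\varepsilon$ for all large $t$.*

*Proof.* Let the columns of $U$ be a basis of $\mathcal M_\beta$. Take $v_0\in\partial_{\mathrm{pen}}(\beta)$, and put $R=U(U'X'XU)^{-1}U'$. The only point of $X'X\mathcal M_\beta$ in the affine hull $v_0+\mathcal M_\beta^\perp$ is $X'XRv_0$. It depends continuously on $X$, which proves openness.

Let $y=X(t\beta)+\varepsilon$ and $\hat\beta=t\beta+R(X'\varepsilon-\lambda v_0)$. Then
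$$X'(y-X\hat\beta)=\lambda X'XRv_0+(X'\varepsilon-X'XRX'\varepsilon).$$
The last term lies in $\mathcal M_\beta^\perp$. For a large fixed $\lambda$, the sum therefore lies in $\lambda\,\partial_{\mathrm{pen}}(\beta)$.

The linear forms of the gauge that are active at $\beta$ agree on $\mathcal M_\beta$. The others remain inactive at $\hat\beta$ for large $t$. Thus $\partial_{\mathrm{pen}}(\hat\beta)=\partial_{\mathrm{pen}}(\beta)$, and $\hat\beta$ is the minimizer. □

There are finitely many patterns. By Lemma 6 and (F1), a small perturbation of a design gives uniform uniqueness and preserves every instance of (2). Fatou's lemma then gives recovery with probability tending to $1$ as $t\to\infty$. It remains to verify (2) for the unperturbed designs.

*Proof of the sufficient condition of Theorem 3.* Let $\ell=\lfloor\log_2q\rfloor$, and choose disjoint blocks $J_1,\dots,J_m\subset J$ of size $\ell$. Take $X\in\mathbb R^{(p-m)\times p}$ with
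$$X'X=I_p-\frac1\ell\sum_{i=1}^m\mathbf 1_{J_i}\mathbf 1_{J_i}',$$
where $\mathbf 1_{J_i}$ is the indicator vector of $J_i$. The fraction of vectors $s$ that are constant on some block is at most $m2^{1-\ell}\le4/\log_2q$.

Take any other $s$, and extend it by zero outside $J$. Here $\mathcal M_\beta=\{b:b_J\in\mathbb Rs_J\}$, which meets $\ker(X)$ only at $0$. Every block mean of $s$ lies in $(-1,1)$. Hence $X'Xs$ has the signs of $s$ on $J$ and vanishes elsewhere. After division by its $\ell_1$ norm, it belongs to $\mathrm{ri}\,\partial_{\|\cdot\|_\infty}(\beta)$. This is (2). □

*Proof of Proposition 1.* Put $\xi=\rho_*/10$, and let $\ell$ be the least even integer with $\ell\ge2\xi^{-2}\ln p$. Then $m\ell\le p$. Choose $h_1,\dots,h_m\in\{-1,0,1\}^p$, each with sum zero, having disjoint supports of size $\ell$. Take $X$ with
$$G:=X'X=I_p-\frac1\ell\sum_{i=1}^mh_ih_i'.$$

For $\varphi\in\{-1,1\}^k$, Hoeffding's inequality gives $\mu(|h_i'\varphi(\omega)|>\xi\ell)\le2/p$. By a union bound and convexity, except with probability $2^{k+1}m/p=o(1)$,
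$$\|G\varphi(\omega)-\varphi(\omega)\|_\infty\le\xi\|\varphi\|_\infty\quad\text{for all }\varphi\in\mathbb R^k.\tag{8}$$
With probability tending to $1$, every cluster size $p_a=|\{j:\omega_j=a\}|$ is also at least $\rho_*p/2$. Assume both events. We have $\mathcal M_\beta=\{\varphi(\omega):\varphi\in\mathbb R^k\}$, and (8) shows that this space meets $\ker(X)$ only at $0$.

Put $w_a=\sum_{b<a}p_b-\sum_{b>a}p_b$. The subgradients at $\beta$ are the vectors with components
$$w_{\omega_i}+\sum_{j:\,\omega_j=\omega_i}u_{ij},\qquad u_{ij}=-u_{ji}\in[-1,1].$$
Suppose that $e$ sums to zero on each cluster and $\|e\|_\infty<\min_ap_a/2$. Taking $u_{ij}=(e_i-e_j)/p_{\omega_i}$ shows that $w(\omega)+e$ lies in the relative interior of the subdifferential.

By (8), the linear map sending $\varphi$ to the cluster means of $G\varphi(\omega)$ is within $\xi$ of the identity, in the operator norm induced by $\|\cdot\|_\infty$. It therefore takes the value $w$ at some $\varphi$ with $\|\varphi\|_\infty\le p/(1-\xi)$. The vector $e=G\varphi(\omega)-w(\omega)$ sums to zero on each cluster, and
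$$\|e\|_\infty\le\frac{2\xi p}{1-\xi}<\frac{\rho_*p}4\le\frac{\min_ap_a}2 .$$
This proves (2). □

### 5.4 Proof of Proposition 2

i) By (F1), every non-zero vector of $\mathrm{row}(X)$ has more than $m$ non-zero components. Let $E$ be the space of vectors of $\mathrm{row}(X)$ supported on $J$. By (F2), the pattern is accessible exactly when $E\setminus\{0\}$ meets the closed orthant of $s$. If $q\le m$, then $E=\{0\}$ and the formula holds.

Otherwise $\dim E=q-m$, and any $q-m$ of the $q$ coordinate forms are independent on $E$. Hence $E\setminus\{0\}$ meets a closed orthant only if it meets the open one. By Cover (1965), $q$ central hyperplanes in general position cut $\mathbb R^{q-m}$ into $2\sum_{i<q-m}\binom{q-1}i$ regions. Dividing by $2^q$ gives the formula.

ii) Let $g$ be standard normal in $\mathbb R^p$, and put
$$\Delta=\inf_{t\ge0}\mathbb E\,\mathrm{dist}^2\big(g,\,t\,\partial_{\mathrm{pen}_{\rm cl}}(\beta)\big).$$
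By Amelunxen et al. (2014, Theorem II and Proposition 4.1), if $(n-\Delta)/\sqrt p\to\infty$, then $\beta$ minimizes the penalty on $\{b:Xb=X\beta\}$ with probability tending to $1$.

In the description of the subgradients above, choose $u_{ij}=\mathrm{sign}(g_i-g_j)$. The resulting vector $v$ is a permutation of $(p+1-2j)_{j\le p}$, so $\|v\|^2\le p^3/3$. At least $(p^2/k-p)/2$ pairs lie in a common cluster, so $\mathbb E\,g'v\ge(p^2/k-p)/\sqrt\pi$. Optimizing over $t$ gives
$$\Delta\le p\Big(1-\frac3{\pi k^2}+o(1)\Big).$$
Since $3/\pi>1/2$, the claim follows from (F1) and (F2). □

## References

D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 3:224–294, 2014.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36:929–965, 1989.

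M. Bogdan, X. Dupuis, P. Graczyk, B. Kołodziejek, T. Skalski, P. Tardivel, and M. Wilczyński. Pattern recovery by SLOPE. arXiv:2203.12086, 2022.

H. Borobia, E. Seguí-Mas, and G. Tormo-Carbó. Near-floor geometry is generic: leverage dispersion in trained overcomplete codes. arXiv:2605.01192, 2026.

M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics*, 50:170–196, 2022.

T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14:326–334, 1965.

D. L. Donoho and J. Tanner. Counting the faces of randomly-projected hypercubes and orthants, with applications. *Discrete & Computational Geometry*, 43:522–541, 2010.

P. Graczyk, U. Schneider, T. Skalski, and P. Tardivel. A unified framework for pattern recovery in penalized and thresholded estimation and its geometry. arXiv:2307.10158, 2023.

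T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 39:752–772, 1993.

D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2:127–151, 1987.

I. Hejný, J. Wallin, M. Bogdan, and M. Kos. Unveiling low-dimensional patterns induced by convex non-differentiable regularizers. arXiv:2405.07677, 2024.

O. L. Mangasarian and B. Recht. Probability of unique integer solution to a system of linear equations. *European Journal of Operational Research*, 214:27–30, 2011.

J. W. Stallrich, K. Young, M. L. Weese, B. J. Smucker, and D. J. Edwards. An optimal design framework for lasso sign recovery. arXiv:2303.16843, 2023.

P. J. C. Tardivel, T. Skalski, P. Graczyk, and U. Schneider. The geometry of model recovery by penalized and thresholded estimators. Preprint, 2021.

S. Vaiter, M. Golbabaee, J. Fadili, and G. Peyré. Model selection with low complexity priors. *Information and Inference*, 4:230–287, 2015.

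M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55:2183–2202, 2009.

L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory*, 20:397–399, 1974.
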